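# On the Trade-Off between Stages and Measurements in Discriminant Analysis for Two Normal Populations

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the classification of one observation between two known nondegenerate normal populations when its coordinates are measured in stages, each stage depending on the values already seen. For $2\le r\le k\le q$ we determine, up to constant factors, the worst-case price of reducing the number of stages from $k$ to $r$. Every experiment with $k$ stages and $q$ measurements is matched, within $\varepsilon$ in misclassification rate, by an experiment with $r$ stages and $C_\varepsilon\, q\min\{k^2/r^2,\ q/r\}$ measurements. The constant does not depend on the dimension, the means, or the variance-covariance matrices. In particular two stages can replace any fixed number of stages at a constant factor in cost. Conversely, in dimension exponential in $q$, a budget of smaller order can leave every $r$-stage classifier asymptotically no better than a random guess while the $k$-stage misclassification rate tends to zero.

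***key words:*** *discriminant analysis, multistage experiment, adaptive measurement, misclassification rate, d-asymptotics.*

## 1. Introduction

In diagnosis by gene expression and similar problems each coordinate of an observation has a cost, so only a few coordinates are measured. One can save measurements by looking at some results before choosing the next ones, but every such stage takes time. In this paper we ask how many additional measurements compensate for a given reduction in the number of stages.

Let $x$ come from $P=\mathcal N_d(\alpha,A)$ or from $Q=\mathcal N_d(\beta,B)$ with prior probabilities $1/2$, where $A$ and $B$ are positive definite. An *$r$-stage design* chooses, at each of $r$ stages, a possibly empty set of coordinates of $x$ and observes them. The choice may depend on an independent random seed and on the values observed at earlier stages. The seed, the chosen sets, and the observed values form the *record*, from which a classifier decides between $P$ and $Q$.

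Let $R_r(m)$ be the infimum of the misclassification rate over all classifiers and all $r$-stage designs that measure at most $m$ coordinates. Designs and classifiers may depend on the true parameters. Set

$$T_r(m)=1-2R_r(m).$$

This is the supremum of the total variation distance between the two laws of the record. Fully sequential measurement corresponds to $r=m$.

Ayano and Suzuki [5] proposed to judge whether an experiment is worth performing by asking whether the misclassification rate of every classifier tends to $1/2$ as $d\to\infty$. Following the work of Ingster et al. [11] for $A=B$, they gave a sufficient condition for $A\ne B$. When the parameters are known and the measured coordinates are fixed in advance, the total variation estimates of Devroye et al. [9] and Arbas et al. [4] give a necessary and sufficient condition. These estimates do not cover coordinates chosen from the data.

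For $A=B$ stages bring no gain (see the Remark in Sect. 2), in agreement with the classical result of Wasilkowski and Woźniakowski [14] on linear problems. For unrestricted distributions one stage can be worth arbitrarily many measurements, because a coordinate can encode the address of the next one (cf. Canonne and Gur [7]). Normal populations with $A\neq B$ lie between these cases. Aaronson and Ambainis [1] bounded from below the number of adaptive measurements needed to distinguish independent normal variables from weakly correlated ones. Castro et al. [8] studied the adaptive detection of a correlated subset from repeated observations. In the two-stage procedures of Aoshima and Yata [3] the stages determine the number of individuals, not the coordinates. To our knowledge no earlier work compares $k$ stages with $r\ge2$ stages for arbitrary normal populations.

We show that the worst-case cost factor is of order

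$$\omega=\min\Big\{\frac{k^2}{r^2},\ \frac qr\Big\}\qquad(2\le r\le k\le q),$$

where $q$ is the budget of the $k$-stage design. For $k\le\sqrt{qr}$ the factor is quadratic in $k/r$ and independent of $q$. For larger $k$ it no longer depends on $k$, and $r$ stages with $O(q^2/r)$ measurements match even a fully sequential design to any fixed accuracy. For fixed $k\geq2$ it follows that all $k$-stage experiments with $O(q)$ measurements are asymptotically useless if and only if all two-stage experiments with $O(q)$ measurements are.

We use the following notation. The letters $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_2=(\mathbf E\|U\|^2)^{1/2}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal variable independent of everything else. For a set $V$ of coordinates, $P_V$ and $Q_V$ are the laws of $x_V$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. All probabilities and expectations are taken under $P$.

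## 2. Main Result

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold for every $d$, every pair of nondegenerate normal populations on $\mathbb R^d$, and all integers $2\le r\le k\le q$.*

*[I] If $m\ge C_0q$, then*
$$T_r(m)\ge c_0\min\Big\{1,\sqrt{\frac{m}{q\omega}}\Big\}\,T_k(q).$$

*[II] If $0<\varepsilon<1$ and $m\ge C_0\varepsilon^{-12}q\omega$, then*
$$T_r(m)\ge(1-\varepsilon)\,T_k(q).$$
*In particular $R_r(m)\le R_k(q)+\varepsilon/2$.*

The factor in [I] is optimal up to a constant throughout its range.

**Theorem 2.** *For all integers $2\le k\le q$ and every $\kappa>0$ there are nondegenerate normal populations with $\alpha=\beta=0$ and $d\le q2^{q/2}$ such that*
$$T_k(q)\ge\frac2\pi\arctan\frac{\kappa}{\sqrt8},\qquad T_r(m)\le C\kappa\sqrt{\frac{m}{q\omega}}$$
*for all $m$ and all $2\le r\le k$.*

**Corollary.** *Let the populations and $r,k,q,m$ depend on $d$, with $2\le r\le k\le q$ and $m\ge C_0q$, and let $d\to\infty$.*

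*[I] If $\liminf m/(q\omega)>0$, then $R_r(m)\to1/2$ implies $R_k(q)\to1/2$.*

*[II] If $m/(q\omega)\to\infty$, then $R_r(m)\le R_k(q)+o(1)$.*

*[III] If $m/(q\omega)\to0$ and $q2^{q/2}\le d$, there are populations with $R_k(q)\to0$ and $R_r(m)\to1/2$.*

Parts [I] and [II] follow from Theorem 1. For [III] take $\kappa=(q\omega/m)^{1/4}$ in Theorem 2 and add independent coordinates with the same law in both populations.

We will repeatedly use one observation. If $V$ is the set measured by a design, the event $\{V=V_0\}$ is determined by the seed and $x_{V_0}$. Hence the likelihood ratio of the record, and the conditional law of $x$ given the record, can be computed as if $V$ had been fixed in advance.

*Proof of Theorem 1.* We first find a fixed set $S$ to which no small fixed set adds much information. We then show that the best adaptive continuation of $S$ is worth one additional normal variable with a certain mean shift. Finally we compare the shifts attainable with $k$ and with $r$ stages.

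**Claim 1.** *Let two normal laws be brought by an affine map to $\mathcal N(0,I)$ and $\mathcal N(\gamma,\mathrm{diag}(\lambda_i))$ with $\lambda_i>0$. Let $t$ be their total variation distance, let $D$ be their Kullback–Leibler divergence in this order, and let $\chi^2=\sum_i\{(\lambda_i-1)^2+\gamma_i^2\}$. Then*
$$\min\{1,\chi\}\le600\sqrt D,\qquad D\le Ct^2(1-t)^{-4}.$$
*(See Appendix A for proof.)*

Let $0<\varepsilon\le1/2$, let $K\ge1$ be an integer, and set $n=16Kq$. Assume

$$m\ge C_1\varepsilon^{-9}n\tag{1}$$

with a large absolute constant $C_1$. Write $T=T_r(m)$. If $T=0$, all marginals of dimension at most two agree, so $P=Q$. If $T>1-\varepsilon$, inequality (4) below is trivial. Hence we assume $0<T\le1-\varepsilon$ and set $\delta=\varepsilon^{5/2}T<1/2$.

Let $D(V)=\mathrm{KL}(P_V\|Q_V)$. By Claim 1 we have $D(V)\le C\varepsilon^{-4}T^2$ whenever $|V|\le m$. We use the standard increment argument. Start from $S=\emptyset$, and replace $S$ by $V$ as long as some $V\supset S$ satisfies
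$$|V\setminus S|\le n,\qquad D(V)-D(S)>(\delta/600)^2.$$
At most $C\varepsilon^{-9}$ replacements are possible while $|S|\le m$. By (1) the procedure stops with $|S|+n\le m$.

Let $Q'$ be the normal law under which $x_S$ has law $P_S$ and the remaining coordinates have the same conditional law as under $Q$. For $V\supset S$ we have
$$\log\frac{dQ_V}{dP_V}=\ell_S+\ell'_V,\qquad \ell_S=\log\frac{dQ_S}{dP_S},\qquad \ell'_V=\log\frac{dQ'_V}{dP_V},$$
and therefore $\mathrm{KL}(P_V\|Q'_V)=D(V)-D(S)$.

Set $g=A^{-1/2}(x-\alpha)$. It is standard normal under $P$, and we write its law under $Q'$ as $\mathcal N_d(\mu,I+\Delta)$. Let $\Pi_V$ be the orthogonal projection onto the span of the columns of $A^{1/2}$ indexed by $V$. Observing $x_V$ is equivalent to observing $\Pi_Vg$. With $\mu_V=\Pi_V\mu$ and $\Delta_V=\Pi_V\Delta\Pi_V$, Claim 1 gives

$$\|\mu_V\|^2+\|\Delta_V\|_F^2\le\delta^2\qquad(V\supset S,\ |V\setminus S|\le n).\tag{2}$$

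Let $\mathcal D_1$ be the class of $k$-stage designs whose first stage contains $S$ and which measure at most $q$ other coordinates. Define $\mathcal D_2$ in the same way with $r$ stages and $n$ other coordinates. Let $T(\mathcal D)$ be the supremum of the total variation distance over a class $\mathcal D$. Then

$$T_k(q)\le T(\mathcal D_1),\qquad T(\mathcal D_2)\le T.\tag{3}$$

For a design in either class let $\Pi_i$ be the projection associated with the coordinates measured up to stage $i$. Set $\Pi_0=0$ and $\Gamma_i=\Pi_i-\Pi_{i-1}$. Note that $\Pi_i$ and $\Gamma_i$ are determined before the values of stage $i$ are seen. Define
$$\theta=\sum_i\Gamma_i\Delta\Pi_{i-1}g,\qquad J_1=\sup_{\mathcal D_1}\mathbf E\|\theta\|,\qquad J_2=\sup_{\mathcal D_2}\mathbf E\|\theta\|,$$
$$F=\langle\mu,g\rangle+\tfrac12(\langle g,\Delta g\rangle-\operatorname{tr}\Delta),\qquad \Psi(j)=1-\mathbf E\min\{1,e^{\ell_S+jZ-j^2/2}\}.$$
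The suprema are finite since $\|\theta\|\le\delta\|g\|$. The number $\Psi(j)$ is the total variation distance between $P_S\otimes\mathcal N(0,1)$ and $Q_S\otimes\mathcal N(j,1)$.

**Claim 2.** *Let $(\mathcal D,J)$ be $(\mathcal D_1,J_1)$ or $(\mathcal D_2,J_2)$.*

*(i) On $[0,\infty)$ the function $\Psi$ is nondecreasing and 1-Lipschitz, and $\Psi(\vartheta j)\ge\vartheta\Psi(j)$ for $0\le\vartheta\le1$.*

*(ii) Every square-integrable function $U$ of the record of a design in $\mathcal D$ satisfies $\mathbf E[UF]\le(J+3\delta)\|U\|_2$.*

*(iii) $|T(\mathcal D)-\Psi(J)|\le C\varepsilon(\Psi(J)+T)$.*

*(See Appendix B for proof.)*

**Claim 3.** *There is an $r$-stage design, whose first stage contains $S$ and which measures at most $16q$ other coordinates, with a function $U$ of its record such that*
$$\mathbf E[UF]\ge J_1-6\delta,\qquad\|\mathbf E[U\mid g]\|_2\le\frac1{1-\varepsilon},\qquad\mathbf EU^2\le\frac{C\omega}{\varepsilon^2}.$$
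*(See Appendix C for proof.)*

Run $K$ copies of this design in parallel on the same observation, with independent seeds. The result belongs to $\mathcal D_2$. The copies of $U$ are independent given $g$, so their average $\bar U$ satisfies
$$\mathbf E\bar U^2\le\frac1{(1-\varepsilon)^2}+\frac{C\omega}{K\varepsilon^2}=:\vartheta^{-2},\qquad 0<\vartheta\le1.$$
Claim 2(ii) gives $J_1-6\delta\le(J_2+3\delta)/\vartheta$, hence $\vartheta J_1\le J_2+9\delta$. By Claim 2(i),
$$\vartheta\Psi(J_1)\le\Psi(J_2)+9\delta.$$
Combining this with Claim 2(iii) and (3), we find an absolute constant $\varepsilon_0>0$ such that

$$\vartheta\,T_k(q)\le(1+C\varepsilon)\,T_r(m)\qquad(\varepsilon\le\varepsilon_0).\tag{4}$$

For [I] take $\varepsilon=\varepsilon_0$ and the largest $K$ allowed by (1). If $C_0$ is large, then $K\ge\max\{1,cm/q\}$, and so $\vartheta\ge c\min\{1,\sqrt{m/(q\omega)}\}$.

For [II] take $K=\lceil\omega\varepsilon^{-3}\rceil$. Then $\vartheta\ge1-C\varepsilon$, and (1) holds for $m\ge C\varepsilon^{-12}q\omega$. It remains to replace $\varepsilon$ by a small constant multiple of itself. □

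*Proof of Theorem 2.* Set $k_0=\lfloor k/2\rfloor$, $h=\lfloor q/(2k_0)\rfloor$, and $p=k_0h$. Then $k/3\le k_0\le k-1$ and $q/4\le p\le q/2$. For $s\in\{-1,1\}^p$ and $1\le t\le p$ define the index
$$e(t,s)=(t;\,s_1,\dots,s_{h\lfloor(t-1)/h\rfloor}).$$
We call $e(1,s),\dots,e(p,s)$ the *path* of $s$.

The observation has a coordinate $x_e$ for each index $e$, and coordinates $y_{s,j}$ for $s\in\{-1,1\}^p$ and $1\le j\le p$. Thus $d\le2p2^p\le q2^{q/2}$. In this proof $x$ denotes the vector $(x_e)$. Under $P$ let
$$y_{s,j}=\xi_{s,j}+p^{-1/2}\sum_{t=1}^p\xi'_{e(t,s),s_t,j},$$
where all $x_e$, $\xi_{s,j}$, $\xi'_{e,\pm1,j}$ are independent standard normal variables. Under $Q$ add to $y$ the vector $Mx$ defined by
$$(Mx)_{s,j}=\kappa p^{-3/2}\sum_{t=1}^ps_tx_{e(t,s)}.$$
Both laws are centered, normal, and nondegenerate.

Consider the following design. At stage $i\le k_0$ measure $x_{e(t,s)}$ for $(i-1)h<t\le ih$, and let $s_t$ be its sign. This is possible because these indices involve only signs fixed at earlier stages. At stage $k_0+1$ measure $y_{s,1},\dots,y_{s,p}$. The design uses $2p\le q$ coordinates.

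Given $x$, the two laws of the last stage are at Mahalanobis distance $\kappa W/\sqrt2$, where $W$ is an average of $p$ copies of $|Z|$. The function $\Psi_0(j)=2\Phi(j/2)-1$ is concave for $j\ge0$. Therefore
$$T_k(q)\ge\mathbf E\Psi_0(\kappa W/\sqrt2)\ge\mathbf E\Psi_0(\kappa|Z|/\sqrt2)=\frac2\pi\arctan\frac\kappa{\sqrt8}.$$

Now take any $r$-stage design with at most $m$ measurements. Let $O$ and $V$ be the sets of measured indices of $x$ and of $y$. Let $x^O$ be $x$ with its unmeasured entries replaced by zero. Let $\Sigma\succeq I$ be the variance-covariance matrix of $y$ under $P$, let $\Sigma_V$ be its principal submatrix, and write $\|a\|_V^2=a_V^T\Sigma_V^{-1}a_V$.

The likelihood ratio $e^\ell$ of the record is the average of
$$\exp\{(Mx)_V^T\Sigma_V^{-1}y_V-\tfrac12\|Mx\|_V^2\}$$
over the unmeasured entries of $x$. By Jensen's inequality and $\Sigma_V\succeq I$,
$$-\ell\le-(Mx^O)_V^T\Sigma_V^{-1}y_V+\frac12\|Mx^O\|_V^2+\frac{\kappa^2m}{2p^2}.$$
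The first term on the right is the conditional expectation of $-(Mx)^T\Sigma^{-1}y$ given the record, so its mean is zero. Hence the divergence $D=\mathbf E[-\ell]$ satisfies

$$2D\le\mathbf E\|Mx^O\|_V^2+\kappa^2m/p^2.\tag{5}$$

We show that most of the shift $Mx^O$ can be absorbed cheaply by the shared variables $\xi'$.

**Claim 4.** *Let $O'$ be a fixed set of indices and let $H\ge h$. There are random variables $w_{e,\pm1}$ $(e\in O')$, depending on $x_{O'}$ and an independent seed, such that $\mathbf Ew_{e,\pm1}^2\le C/H^2$ and*
$$\Big|\sum_{t:\,e(t,s)\in O'}\big(s_tx_{e(t,s)}-w_{e(t,s),s_t}\big)\Big|\le4H\quad\text{for every }s.$$
*(See Appendix D for proof.)*

Given the earlier stages, the entries of $x$ newly measured at a stage form a fixed set and are independent standard normal variables. Apply Claim 4 to each of these $r$ sets, and put $w_{e,\pm1}=0$ for $e\notin O$. We obtain
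$$\sum_ts_tx^O_{e(t,s)}=\sum_tw_{e(t,s),s_t}+w'_s,\qquad|w'_s|\le4rH,\qquad\mathbf E\sum_{e,\pm}w_{e,\pm1}^2\le\frac{Cm}{H^2}.$$
Thus the shift $(Mx^O)_V$ is produced by adding $\kappa p^{-1}w_{e,\pm1}$ to every $\xi'_{e,\pm1,j}$, and $\kappa p^{-3/2}w'_s$ to $\xi_{s,j}$ for $(s,j)\in V$. The norm $\|a\|_V$ is the least Euclidean norm of a shift of $(\xi,\xi')$ that produces $a_V$. Therefore (5) gives
$$D\le C\kappa^2m\Big(\frac1{pH^2}+\frac{r^2H^2}{p^3}+\frac1{p^2}\Big).$$
With $H^2=\max\{h^2,p/r\}$ the middle term is the largest, and
$$D\le C\kappa^2\,\frac mp\max\Big\{\frac{r^2}{k_0^2},\frac rp\Big\}\le\frac{C\kappa^2m}{q\omega}.$$
Pinsker's inequality completes the proof. □

**Remark.** The restriction $r\ge2$ in Theorem 1 is necessary. For $r=1$ the sets $O,V$ above are independent of $x$, so (5) gives $T_1(m)\le C\kappa\sqrt m/q$ already when $k=2$.

Different variance-covariance matrices are necessary in Theorem 2. If $A=B$, take $S=\emptyset$. The log-likelihood ratio is then $\langle\mu_V,g\rangle-\|\mu_V\|^2/2$. The Jensen argument in Appendix B, with $\mu_V$ in place of $\bar\theta$, gives $T_r(m)\le\Psi_0(\max_{|V|\le m}\|\mu_V\|)=T_1(m)$.

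## 3. Conclusion

For two known nondegenerate normal populations and $2\le r\le k\le q$, we showed that replacing $k$ stages by $r$ stages, at any fixed accuracy, multiplies a budget of $q$ measurements by at most a constant times $\min\{k^2/r^2,q/r\}$. This order is attained in dimension exponential in $q$. Hence, to decide whether an experiment with a bounded number of stages can beat a random guess, it is enough to examine two-stage experiments with a budget of the same order. We have not optimized the power of $\varepsilon$, and we have not considered the estimation of the parameters or the time needed to compute the designs.

## Appendix A: Proof of Claim 1

Theorem 1.8 of [4] shows that if $t<1/600$, then both $\|\gamma\|$ and $(\sum_i(\lambda_i-1)^2)^{1/2}$ are at most $200t$. Hence $\min\{1,\chi\}\le600t$ in all cases, and Pinsker's inequality gives the first assertion.

From $\log\lambda\le\lambda-1$ we have
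$$D=\frac12\sum_i\Big(\frac{1+\gamma_i^2}{\lambda_i}-1+\log\lambda_i\Big)\le\sum_i\frac{(\lambda_i-1)^2+\gamma_i^2}{2\lambda_i}.$$
If $\chi\le1/2$, this gives $D\le\chi^2\le Ct^2$. Otherwise $t\ge1/1200$. Since $1-t$ is at most the Hellinger affinity,
$$(1-t)^{-4}\ge\prod_i\frac{(1+\lambda_i)^2}{4\lambda_i}e^{\gamma_i^2/(1+\lambda_i)}\ge\prod_i\Big(1+\frac{(\lambda_i-1)^2+\gamma_i^2}{4\lambda_i}\Big)\ge\frac D2.$$
The second assertion follows. □

## Appendix B: Proof of Claim 2

**Proof of (i).** Recall $\Psi_0(j)=2\Phi(j/2)-1$. Discarding $x_S$ shows that $\Psi(j)\ge\Psi_0(j)\ge c\min\{1,j\}$. For $j>0$ we have
$$1-\Psi(j)=\mathbf E\big[\Phi(\ell_S/j-j/2)+e^{\ell_S}\Phi(-\ell_S/j-j/2)\big].$$
Differentiation gives
$$0\le\Psi'(j)=\mathbf E\,\phi(\ell_S/j-j/2)\le\phi(j/2)\,\mathbf Ee^{\ell_S/2}\le\Psi_0'(j)\le1.$$
By the concavity of $\Psi_0$,
$$\Psi(j)-\Psi(\vartheta j)\le\Psi_0(j)-\Psi_0(\vartheta j)\le(1-\vartheta)\Psi_0(j)\le(1-\vartheta)\Psi(j).$$

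**Concentration of $\|\theta\|$.** We show that every design in $\mathcal D$ satisfies

$$\mathbf P(\|\theta\|\ge J+t)\le e^{-t^2/(2\delta^2)}\qquad(t>0).\tag{B.1}$$

By conditioning on the seed we may assume that the design is deterministic. Apply the Gram–Schmidt procedure to the columns of $A^{1/2}$ in the order of measurement, beginning with $S$ and breaking ties by index. This gives orthonormal vectors $u_1,u_2,\dots$ and *innovations* $z_l=\langle u_l,g\rangle$. Each $u_l$ is determined by the earlier innovations. If the budget is not exhausted, append independent standard normal variables. Then $z$ is a standard normal vector of fixed length.

We have $\|\theta\|=\|G(z)z\|$, where $G(z)$ has entry $\langle u_l,\Delta u_{l'}\rangle$ when $l'$ belongs to an earlier stage than $l$, and zero otherwise. By (2), $\|G(z)\|\le\delta$.

Let $\mathcal E$ be the set of $z$ on which the event in (B.1) occurs, and suppose that it has positive probability. We use the triangular form of Talagrand's transportation inequality [13], [6]: there is a map $\tau$, whose $l$-th component depends only on $z_1,\dots,z_l$, such that $\tau(z)$ has the law of $z$ conditioned on $\mathcal E$ and
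$$\mathbf E\|\tau(z)-z\|^2\le2\log(1/\mathbf P(\mathcal E)).$$

Consider the design which, on seeing innovations $z$, makes the choices that the given design makes on seeing $\tau(z)$. It belongs to $\mathcal D$ because $\tau$ is triangular, and its innovations are again standard normal. Hence
$$J\ge\mathbf E\|G(\tau(z))z\|\ge J+t-\delta\sqrt{2\log(1/\mathbf P(\mathcal E))}.$$
This proves (B.1).

It follows that $\mathbf E(\|\theta\|-J)_+^2\le2\delta^2$, and therefore

$$\|\theta\|_2\le J+2\delta,\qquad\mathbf E(\|\theta\|^2-J^2)_+\le3J\delta+2\delta^2.\tag{B.2}$$

Call a design *nearly optimal* if $\mathbf E\|\theta\|\ge J-\delta$. Such a design also satisfies

$$\mathbf E(J-\|\theta\|)_+\le3\delta,\qquad\mathbf E(J^2-\|\theta\|^2)_+\le6J\delta.\tag{B.3}$$

**Proof of (ii).** Let $V$ be the measured set. Define $F_V$ like $F$, with $\mu_V,\Delta_V$ in place of $\mu,\Delta$, and set $\theta'=\mu_V+\Delta_Vg$. Then $F_V$ is the conditional expectation of $F$ given the record. Moreover
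$$F_V-\langle\theta,g\rangle=\sum_i\Big\{\langle\Gamma_i\mu,g\rangle+\tfrac12\big(\langle g,\Gamma_i\Delta\Gamma_ig\rangle-\operatorname{tr}\Gamma_i\Delta\Gamma_i\big)\Big\},$$
$$\theta'-\theta=\mu_V+\sum_i\Pi_i\Delta\Gamma_ig.$$
Both sums consist of martingale differences, so (2) gives

$$\|F_V-\langle\theta,g\rangle\|_2\le\delta,\qquad\|\theta'-\theta\|_2\le2\delta.\tag{B.4}$$

Since $\Gamma_i\theta$ is determined before stage $i$, we have $\|\langle\theta,g\rangle\|_2=\|\theta\|_2$. Hence $\|F_V\|_2\le J+3\delta$, and (ii) follows from $\mathbf E[UF]=\mathbf E[UF_V]$.

**Proof of (iii).** Substituting $\Pi_Vg-\mu_V=(I+\Delta_V)\Pi_Vg-\theta'$ in the normal density gives

$$\ell'_V=F_V-\tfrac12\langle\theta',(I+\Delta_V)^{-1}\theta'\rangle+\tfrac12\{\operatorname{tr}\Delta_V-\log\det(I+\Delta_V)\}.\tag{B.5}$$

By (2) the last term lies in $[0,\delta^2]$, and $\|(I+\Delta_V)^{-1}-I\|\le2\delta$.

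Define $\bar\theta=\sum_ic_i\Gamma_i\theta$, where $c_i\in[0,1]$ are chosen successively as large as possible subject to $\|\sum_{l\le i}c_l\Gamma_l\theta\|\le J$. Then $\Gamma_i\bar\theta$ is determined before stage $i$, and
$$\|\bar\theta\|=\min\{J,\|\theta\|\},\qquad\langle\bar\theta,\theta\rangle\ge\|\bar\theta\|^2,\qquad\|\theta-\bar\theta\|^2\le(\|\theta\|^2-J^2)_+.$$
Set $\bar\ell=\langle\bar\theta,g\rangle-\|\bar\theta\|^2/2$. From (B.2), (B.4), and (B.5),
$$\mathbf E|\ell'_V-\bar\ell|\le C\delta',\qquad\delta':=\sqrt{J\delta}+\delta(1+J^2).$$

Let $\nu=(J^2-\|\bar\theta\|^2)^{1/2}$ and $\ell^*=\bar\ell+\nu Z-\nu^2/2$. The increments $\langle\Gamma_i\bar\theta,g\rangle$ and $\nu Z$ are conditionally centered normal, their conditional variances add up to $J^2$, and $\Gamma_1\bar\theta=0$. By the exponential martingale, $\ell^*$ has law $\mathcal N(-J^2/2,J^2)$ given $x_S$. Jensen's inequality with respect to $Z$ now gives
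$$1-\Psi(J)=\mathbf E\min\{1,e^{\ell_S+\ell^*}\}\le\mathbf E\min\{1,e^{\ell_S+\bar\ell}\}.$$

The total variation distance of the design is $1-\mathbf E\min\{1,e^{\ell_S+\ell'_V}\}$, and $u\mapsto\min\{1,e^u\}$ is 1-Lipschitz. Hence $T(\mathcal D)\le\Psi(J)+C\delta'$. For a nearly optimal design (B.3) gives $\mathbf E\nu^2\le6J\delta$, so $\mathbf E|\ell^*-\bar\ell|\le C\delta'$. Therefore $|T(\mathcal D)-\Psi(J)|\le C\delta'$.

If $J\le\varepsilon^{-1/2}$, this proves (iii), because
$$\delta'\le\varepsilon^{3/2}J+3\delta\varepsilon^{-3/2}\le\varepsilon\min\{1,J\}+3\varepsilon T.$$

Suppose $J>\varepsilon^{-1/2}$, and take a nearly optimal design. By (B.3), (B.4), $\|F_V\|_2\le CJ$, and $\mathbf Ee^{\ell_S}=1$, the inequalities
$$\|\theta'\|\ge J/2,\qquad F_V\le J^2/48,\qquad\ell_S\le J^2/48$$
hold outside an event of probability $C(\delta+J^{-2})$. When they hold, (B.5) and $(I+\Delta_V)^{-1}\succeq\frac23I$ give $\ell_S+\ell'_V\le1-J^2/24$. Thus both $1-T(\mathcal D)$ and $1-\Psi(J)$ are at most $C(\delta+J^{-2})\le C\varepsilon$. Since $\Psi(J)\ge c$, (iii) follows. □

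## Appendix C: Proof of Claim 3

If $J_1=0$, take $U=0$. Otherwise fix a deterministic nearly optimal design $\pi\in\mathcal D_1$, and set $v=\bar\theta/J_1$. Then $\|v\|\le1$, the vector $\Gamma_iv$ is determined before stage $i$, and by (B.3)
$$\sigma:=\mathbf E\langle v,\theta\rangle\ge J_1-6\delta.$$
We run $\pi$ on heavily corrupted data. Such a run keeps a known fraction of $\sigma$, and it can be imitated with few stages.

**Corrupted runs.** Let $\xi$ be a standard normal vector in $\mathbb R^d$ and let $(\rho_1,\dots,\rho_k)$ be a random vector in $[0,1]^k$, independent of each other and of $g$. Assume
$$\mathbf E\rho_i=\rho,\qquad\mathbf E[\rho_i\mid\rho_1,\dots,\rho_{i-1}]\le\bar\rho.$$
At stage $i$ we report to $\pi$, in place of $\Gamma_ig$, the vector
$$\zeta_i=\rho_i\Gamma_ig+\sqrt{1-\rho_i^2}\,\Gamma_i\xi.$$
The projections and $v$ are now computed from the reported vectors. Let $\mathcal F_i$ be generated by $\zeta_1,\dots,\zeta_i$, and let $\mathcal G_i\supset\mathcal F_i$ be generated by $(\rho_l,\Gamma_lg,\Gamma_l\xi)_{l\le i}$.

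Given $\mathcal G_{i-1}$ and all the $\rho_l$, the vector $\zeta_i$ has law $\mathcal N(0,\Gamma_i)$, and $\Gamma_i$ is $\mathcal F_{i-1}$-measurable. Hence $(\zeta_i)$ has the same law as in an uncorrupted run and is independent of $(\rho_i)$. Also, $\mathcal F_k$ and $\mathcal G_i$ are conditionally independent given $\mathcal F_i$.

Set $Y=\langle v,g\rangle$. It is a sum of conditionally centered normal increments with total conditional variance at most one, so $\mathbf EY^2\le1$ and $\mathbf EY^4\le C$. We prove that $\bar Y=\mathbf E[Y\mid g]-\langle\mathbf Ev,g\rangle$ satisfies

$$\|\bar Y\|_2\le\bar\rho,\qquad\mathbf E[\bar YF]=\rho\sigma.\tag{C.1}$$

The argument is in the spirit of the tensorization of strong data processing inequalities (cf. [10]). For a polynomial $f$ of $g$ put
$$a_i=\mathbf E[f\,(I-\Pi_i)g\mid\mathcal G_i],\qquad d_i=a_i-(I-\Pi_i)a_{i-1},\qquad\bar d_i=\mathbf E[d_i\mid\mathcal F_i].$$
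Given $\mathcal G_{i-1}$, the vector $d_i$ is a centered function of $\Gamma_ig$ alone. By the Hermite expansion, conditioning such a function on a $\rho_i$-correlated normal vector multiplies its $L^2$ norm by at most $\rho_i$. Since $\rho_i$ and $\zeta_i$ are independent given $\mathcal G_{i-1}$, Minkowski's inequality and then Jensen's inequality give
$$\|\bar d_i\|_2\le\bar\rho\,\|d_i\|_2.$$

Next,
$$\|d_i\|_2^2=\|a_i\|_2^2-\|a_{i-1}\|_2^2+\|\Gamma_ia_{i-1}\|_2^2,$$
and therefore
$$\sum_i\|d_i\|_2^2\le\|a_k\|_2^2+\sum_i\|\Gamma_ia_{i-1}\|_2^2\le\|f\|_2^2.$$
For the last inequality, note that the middle expression equals both $\mathbf E[ff_1]$ and $\mathbf Ef_1^2$, where $f_1=\langle a_k,g\rangle+\sum_i\langle\Gamma_ia_{i-1},g\rangle$.

We have $\Gamma_ia_{i-1}=\Gamma_i(a_0+\sum_{l<i}d_l)$, and $\Gamma_id_l=0$ for $l\ge i$. Hence
$$\mathbf E[fY]=\sum_i\mathbf E\langle\Gamma_iv,a_{i-1}\rangle=\langle\mathbf Ev,a_0\rangle+\sum_l\mathbf E\langle v,d_l\rangle.$$
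Since $a_0=\mathbf E[fg]$ and $\mathbf E[d_l\mid\mathcal F_k]=\bar d_l$, this says that

$$\mathbf E[f\bar Y]=\mathbf E\Big\langle v,\sum_l\bar d_l\Big\rangle.\tag{C.2}$$

The $\bar d_l$ are martingale differences, so the right side is at most $\bar\rho\|f\|_2$. Polynomials are dense in $L^2$, which proves the first part of (C.1).

For $f=F$ we have $a_i=(I-\Pi_i)(\mu+\Delta\Pi_ig)$ and $d_i=(I-\Pi_i)\Delta\Gamma_ig$, so $\bar d_i=\rho(I-\Pi_i)\Delta\zeta_i$. In an uncorrupted run $\theta=\Pi_k\sum_i(I-\Pi_i)\Delta\Gamma_ig$. Hence the right side of (C.2) equals $\rho\sigma$, and (C.1) is proved.

Let $Y_0$ be the output of a separate run with all $\rho_i=0$ and an independent seed. It needs only one stage, and $\mathbf E[Y_0\mid g]=\langle\mathbf Ev,g\rangle$. It now suffices to choose $(\rho_i)$ with
$$\bar\rho\le\rho/(1-\varepsilon),\qquad\rho^{-2}\le C\omega/\varepsilon^2,$$
and to construct, with $r$ stages and at most $15q$ coordinates outside $S$, a statistic $\hat Y$ such that

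$$\mathbf E[\hat Y\mid g]=\mathbf E[Y\mid g],\qquad\mathbf E\hat Y^2\le C.\tag{C.3}$$

Indeed $U=(\hat Y-Y_0)/\rho$ then has all the required properties.

**The case $\omega=k^2/r^2$.** We report a few stages exactly and replace the others by noise. Set $\rho=\varepsilon(r-1)/k$. Let $\mathcal E_i$ be the event $\sum_{l<i}\rho_l<r-1$. On $\mathcal E_i$ let $\rho_i=1$ with conditional probability $\rho/\mathbf P(\mathcal E_i)$, and in all other cases let $\rho_i=0$.

By induction $\mathbf E\rho_l=\rho$ for $l<i$, so Markov's inequality gives $\mathbf P(\mathcal E_i)\ge1-\varepsilon$. Thus the definition is valid, and we may take $\bar\rho=\rho/(1-\varepsilon)\le1$. The run has to wait for measured values only after a stage with $\rho_i=1$. There are at most $r-1$ such stages, so the run is an $r$-stage design. Take $\hat Y=Y$.

**The case $\omega=q/r$.** We corrupt every stage equally and generate the run in long pieces by rejection sampling. Proposing a whole sequence and checking it in one parallel step is the idea of speculative sampling (cf. [2]). Set
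$$n_0=1+\lfloor(r-2)/7\rfloor,\qquad b=\lceil q/n_0\rceil,\qquad N=n_0b\le2q,\qquad\eta=(12b)^{-1/2}.$$
Take $\rho_i=\rho=\bar\rho$ with $\rho/\sqrt{1-\rho^2}=\eta$. Then $\rho^{-2}=1+12b\le Cq/r$.

Our first stage measures $S$ and corrupts its innovations. Number the remaining true innovations as $z_1,\dots,z_N$, with $z_t=0$ after $\pi$ has stopped. The reported innovations can be written as $\sqrt{1-\rho^2}\,(w(t)-w(t-1))$, where
$$dw(s)=\eta z_{\lceil s\rceil}\,ds+d\mathsf B(s)$$
and $\mathsf B$ is an independent Brownian motion.

Fix $g$ and the reported innovations of $S$. Then $z_t$ is a bounded function of $w|_{[0,t-1]}$. By Girsanov's formula the law of $w|_{[0,s]}$ has density
$$L(s)=\exp\Big(\eta\int_0^sz_{\lceil u\rceil}\,dw(u)-\frac{\eta^2}2\int_0^sz_{\lceil u\rceil}^2\,du\Big)$$
with respect to Wiener measure. Let $s_0=0$. Let $s_{j+1}$ be the first $s>s_j$ at which $L(s)=2L(s_j)$ or $s$ is a multiple of $b$. If $s_j=N$, let $s_{j+1}=N$.

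We perform $7(n_0-1)$ stages of the following kind. Suppose that $w$ has been constructed up to $s_j$.

1. Extend $w$ by a fresh Brownian motion to the next multiple of $b$. If $s_j=N$, the extension is empty.
2. Measure the at most $b$ coordinates called for by the extension, and compute $s_{j+1}$.
3. Accept the extension up to $s_{j+1}$ with probability $L(s_{j+1})/(2L(s_j))\le1$. Otherwise discard it.

By optional stopping, the acceptance probability given $g$ and the past is exactly $1/2$, and an accepted piece has density $L(s_{j+1})/L(s_j)$. Let $\nu$ be the number of acceptances. In a last stage extend $w$ from $s_\nu$ to $N$ by Brownian motion, measure the coordinates called for, and output
$$\hat Y=Y\,L(N)/L(s_\nu).$$
This uses $2+7(n_0-1)\le r$ stages and at most $7N+q\le15q$ coordinates outside $S$.

Given also $\nu$, the constructed path has density $L(s_\nu)$ with respect to Wiener measure. This proves the first part of (C.3). It also gives
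$$\mathbf E\hat Y^2=\mathbf E[Y^2L(N)/L(s_\nu)],$$
where the right side refers to the corrupted run itself and an independent binomial variable $\nu$ with parameters $7(n_0-1)$ and $1/2$.

Let $\Lambda_i$ be the supremum of $L(s)/L((i-1)b)$ over $(i-1)b\le s\le ib$. Suppose $s_\nu\in[(i-1)b,ib)$ with $i\le n_0$, and let $\nu_l$ be the number of $s_1,\dots,s_\nu$ in $((l-1)b,lb)$. Then $2^{\nu_l}\le\Lambda_l$, $L(s_\nu)=2^{\nu_i}L((i-1)b)$, and $\sum_l\nu_l\ge\nu-n_0$. Including the case $s_\nu=N$, we obtain
$$\frac{L(N)}{L(s_\nu)}\le1+2^{n_0-\nu}\prod_{l=1}^{n_0}\Lambda_l.$$

In the corrupted run $L$ is a submartingale. Given the earlier steps, the second moment of $L(t)/L(t-1)$ is at most $\mathbf Ee^{3\eta^2Z^2}=(1-6\eta^2)^{-1/2}$. By Doob's inequality the second moment of $\Lambda_i$ given the earlier blocks is at most
$$4\{1-1/(2b)\}^{-b/2}\le4\sqrt2<9.$$
Hence $\|\prod_l\Lambda_l\|_2\le3^{n_0}$. Since $\mathbf E2^{-\nu}=(3/4)^{7(n_0-1)}\le6^{-(n_0-1)}$ and $\mathbf EY^4\le C$, the Cauchy–Schwarz inequality gives $\mathbf E\hat Y^2\le C$. □

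## Appendix D: Proof of Claim 4

We use a discrete version of the Markovian pursuit of a Wiener process studied by Lifshits and Setterqvist [12]. Let
$$f(u)=H^{-1}\cos^2(\pi u/(2H))\quad(|u|\le H),$$
and $f=0$ elsewhere. This density has Fisher information $\pi^2/H^2$.

Let $f_t$ be the convolution of $f$ with $\mathcal N(0,t)$, and let $G_t$ be its quantile function. The heat equation gives $\partial_tG_t=-\frac12(f_t'/f_t)(G_t)$. Convolution does not increase Fisher information, so $\|G_1-G_0\|_{L^2(0,1)}\le\pi/(2H)$. Hence $\tau=G_0\circ G_1^{-1}$ transports $f_1$ to $f$ with mean squared displacement at most $\pi^2/(4H^2)$.

Fix $s$. Let $e_1,\dots,e_L$ be the elements of $O'$ on its path, in order, and let $\sigma_1,\dots,\sigma_L$ be the corresponding signs $s_t$. The variables $z_l=\sigma_lx_{e_l}$ are independent and standard normal. Take an independent $X_0$ with density $f$, the same for all $s$, and set
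$$X_l=\tau(X_{l-1}+z_l),\qquad c_l=X_{l-1}+z_l-X_l.$$
Every $X_l$ has density $f$. Therefore $|X_l|\le H$ and $\mathbf Ec_l^2\le C/H^2$.

Interpret $z_l$ and $c_l$ as zero for $l\le0$. Let $\iota_l$ be the indicator of $\sum_{l-h<l'\le l}|z_{l'}|>2H$. This sum has mean at most $h\le H$ and is $\sqrt h$-Lipschitz. Gaussian concentration gives $\mathbf E\iota_l\le e^{-H^2/(2h)}\le e^{-H/2}$, so $\mathbf E[z_l^2\iota_l]\le C/H^2$. Define
$$w_{e_l,\sigma_l}=z_l\iota_l+c_{l-h}-z_{l-h}\iota_{l-h}.$$

The index $e(t,s)$ determines the earlier indices on the path. It also determines $s_1,\dots,s_{t-h}$, because $t-h\le h\lfloor(t-1)/h\rfloor$. Hence the right side depends on $s$ only through $(e_l,\sigma_l)$, and the definition is consistent across paths. The bounds above give $\mathbf Ew_{e_l,\sigma_l}^2\le C/H^2$.

Finally,
$$\sum_{l=1}^L(z_l-w_{e_l,\sigma_l})=\big(X_{(L-h)_+}-X_0\big)+\sum_{L-h<l\le L}z_l(1-\iota_l).$$
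The first term is at most $2H$ in absolute value. If the last sum has a nonzero term, let $l^*$ be its largest index with $\iota_{l^*}=0$. All its nonzero terms have indices in $(l^*-h,l^*]$, so it is also at most $2H$ in absolute value. □
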